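# Brown Clustering and Its Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Brown clustering partitions a vocabulary into $k$ classes so as to lose as little mutual information between consecutive symbols as possible. The same objective defines information-theoretic co-clustering and Kullback–Leibler aggregation of Markov chains. We show that, unless P = NP, the best approximation ratio attainable in polynomial time for fixed $k$ is $2-k^{-\Theta(1)}$. First, we give a deterministic algorithm with ratio $2-\Omega(1/(k^5\log k))$ on arbitrary count matrices. Second, we prove that for large $k$ every ratio below $2-k^{-\gamma}$ is NP-hard, where $\gamma>0$ is an absolute constant, and that already two classes rule out an approximation scheme. The obstruction consists of bigrams that the optimal class model underestimates by a large factor. When there are none, our algorithm is an approximation scheme.

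## 1 Introduction

Grouping symbols into classes is one of the oldest ways to simplify a sequence model. It underlies class-based language models (Brown et al., 1992), co-clustering of contingency tables (Dhillon et al., 2003), state aggregation in Markov chains (Deng et al., 2011) and degree-corrected block models (Karrer & Newman, 2011). All four lead to the same problem: given a random pair of symbols $(X,Y)$, find a map $c$ into $k$ classes that minimises the *information loss*
$$I(X;Y)-I(c(X);c(Y)).$$

In practice the loss is minimised by greedy merging, local search or spectral heuristics. Existing guarantees assume a planted model, or deteriorate with the size of the table or the range of its entries. To our knowledge it has been open whether a constant factor is attainable on arbitrary data for fixed $k$, and whether an approximation scheme exists.

We answer both questions. We split the loss into an *effective loss*, in which the penalty for underestimating a bigram is capped, and a *remainder*. Around a suitable reference model, the effective loss depends on boundedly many singular vectors, so it can be optimised almost exactly. The remainder can encode hard constraint satisfaction problems. However, violating one of its constraints costs at most about twice as much as satisfying it.

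Our results are the following.

- **A ratio below two for every fixed $k$.** A deterministic polynomial-time algorithm achieves $2-\Omega(1/(k^5\log k))$ with no assumption on the counts. It achieves $1+\varepsilon$ when the counts exceed the optimal model by at most a constant factor.
- **Two is the limit.** Ratios below $2-k^{-\gamma}$ are NP-hard for large $k$, even for reversible chains with polynomially bounded counts. For no $k\ge2$ is there an approximation scheme, unless P = NP.

Section 2 collects standard tools and Section 3 defines the problem. Section 4 constructs the effective loss and a linear relaxation. Section 5 proves one estimate for each part of the loss, and Section 6 proves the main theorems.

## 2 Background

Logarithms are natural and $\log_+=\max(\log,0)$. Constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise.

### 2.1 Divergences

For $a,b\ge0$ put
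$$d(a,b)=a\log(a/b)-a+b,\qquad h(a,b)=(\sqrt a-\sqrt b)^2 .$$
For matrices, $D(A,B)$ and $H(A,B)$ are the entrywise sums of $d$ and $h$. The function $\sqrt H$ is a metric. We use the elementary bounds
$$h(a,b)\le d(a,b)\le (a-b)^2/b,\qquad d(a,b)\le 2h(a,b)\ \text{ if } b\ge a. \tag{1}$$

### 2.2 Singular Value Decomposition

A *mode* of a matrix is a singular value together with its left and right singular vectors.

**Lemma 2.1.** Let $\|C\|_F\le F$ and $\theta>0$. At most $F^2/\theta^2$ modes have singular value above $\theta$. Let $\xi,\xi',\zeta,\zeta'$ have norm at most one. Suppose that along each of these modes the left coordinates of $\xi,\xi'$ differ by at most $\theta^2/F^2$, as do the right coordinates of $\zeta,\zeta'$. Then
$$|\xi^\top C\zeta-\xi'^\top C\zeta'|\le4\theta .$$

*Proof.* The squared singular values sum to at most $F^2$, which gives the count. The other modes contribute at most $\theta$ to each bilinear form. The projections of $\xi-\xi'$ and $\zeta-\zeta'$ onto the large modes have norm at most $\theta/F$, so each changes the form by at most $\theta$. ∎

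### 2.3 Label Cover

Consider 3-CNF formulas in which each clause has three distinct variables and each variable occurs in five clauses. For $u\ge1$ form a bipartite graph whose left vertices are $u$-tuples of clauses and whose right vertices are $u$-tuples of variables. Two tuples are adjacent if each variable occurs in the corresponding clause.

A labelling assigns to a left vertex a satisfying assignment of each of its clauses, and to a right vertex a bit for each of its variables. An edge is satisfied if its two labels agree in every coordinate.

**Theorem 2.2** (Feige, 1998; Raz, 1998)**.** There is $\rho\in(0,1)$ such that, for every fixed $u$, it is NP-hard to distinguish formulas for which some labelling satisfies all edges from those for which every labelling satisfies at most a fraction $\rho^u$.

We also use that, for each $k\ge2$, Max-$k$-Cut has no polynomial-time approximation scheme unless P = NP (Kann et al., 1997).

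## 3 Class Models

### 3.1 Information Loss

The input is an $n\times n$ matrix $A$ of nonnegative integer counts, written in binary. It has row sums $p_i$, column sums $q_j$ and total $N$. Zero rows and columns are allowed. Fix $k\ge2$.

Given $c:[n]\to[k]$, let $P_{st}$ be the total count from class $s$ to class $t$, and put $\pi_s=\sum_tP_{st}$ and $\chi_t=\sum_sP_{st}$. A *class model* has entries $B_{ij}=p_iq_jM_{c(i)c(j)}$ for a nonnegative $k\times k$ matrix $M$.

**Definition 3.1.** We write $\operatorname{cost}(c)$ for $D(A,B)$ at $M_{st}=P_{st}/(\pi_s\chi_t)$, and $\mathrm{OPT}=\min_c\operatorname{cost}(c)$. Blocks with $\pi_s\chi_t=0$ do not affect $B$.

If $(X,Y)$ has law $A/N$, then $\operatorname{cost}(c)$ is $N$ times the information loss. For any other $M$, expanding the logarithm gives
$$D(A,B)=\operatorname{cost}(c)+\sum_{s,t}d(P_{st},\pi_s\chi_tM_{st})\ \ge\ \operatorname{cost}(c). \tag{2}$$

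In *co-clustering*, rows and columns have separate maps $c,c'$ into $[k]$, and the cost is defined in the same way. This is the special case of Definition 3.1 in which rows and columns are treated as disjoint sets of symbols.

**Remark 3.2.** With $S=c(X)$ and $T=c(Y)$, the loss equals $I(X;Y|S)+I(S;Y|T)$. It therefore lies between the maximum and the sum of the one-sided losses $I(X;Y|S)$ and $I(X;Y|T)$. In particular it vanishes exactly when, within each class, the nonzero rows are proportional and the nonzero columns are proportional. We can find such a clustering, if one exists, by trying all $n^{2k}$ choices of a representative row and column for each class.

From now on we assume $\mathrm{OPT}>0$. Fix an optimal $c^*$ with parameters $M^*$ and model $B^*$, and put $H^*=H(A,B^*)$. Some entry of $A-B^*$ has absolute value at least $N^{-2}$, so
$$1/(4N^5)\le H^*\le\min(\mathrm{OPT},2N). \tag{3}$$

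### 3.2 An Example

Let two frequent symbols alternate $Q$ times, where $Q$ is large, and let $k=2$. The two must be separated, so both classes have mass about $Q$.

Now add a few bigrams of rare symbols. A rare bigram that joins different classes has model value of order $1/Q$ and costs about $\log Q$. One that stays inside a class has model value of order $1/Q^2$ and costs about $2\log Q$. The rare symbols thus pose a Max-Cut problem with costs in the ratio $1:2$. Lemma 5.2 shows that this is essentially the worst possible ratio.

## 4 The Effective Loss

To *guess* a quantity means to try every member of a list whose length is polynomial for fixed $k$ and fixed accuracy parameters. Our algorithms return the cheapest clustering found, so it suffices to analyse the correct guesses. Appendix A treats finite precision.

### 4.1 Clipping

**Definition 4.1.** For $K\ge8$, the *remainder* and the *effective loss* are
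$$r_K(a,b)=\int_b^\infty(a/x-K)_+\,dx,\qquad d_K=d-r_K .$$

Thus $d_K=d$ when $a\le Kb$. Otherwise $d_K(a,b)=a\log K-(K-1)b$, and we use this formula also at $b=0$. Both functions are homogeneous of degree one. The remainder is nonincreasing in $K$ and in $b$, and
$$a\log_+\frac{a}{3Kb}\le r_K(a,b)\le a\log_+\frac a{Kb}. \tag{4}$$

**Lemma 4.2.** We have $h\le d_K\le9(\log K)\,h$. Moreover, for all $a,b,x\ge0$,
$$|d_K(a,x)-d_K(a,b)-d_K(b,x)|\le4\sqrt K\,|\sqrt a-\sqrt b|\,|\sqrt x-\sqrt b| . \tag{5}$$

*Proof.* If $a\le Kb$, the lower bound is (1). Otherwise $d_K\ge a(\log K-1)\ge a\ge h$.

If $b\ge a/4$, then $d_K\le(a-b)^2/b\le9h$. If $b<a/4$, then $d_K(a,b)\le d_K(a,0)=a\log K\le4(\log K)h$.

Finally,
$$\partial_w\,d_K(v^2,w^2)=2w-2\min(v^2/w,\,Kw)$$
is $4\sqrt K$-Lipschitz in $v$. Integrate its difference at $v=\sqrt a$ and $v=\sqrt b$ from $w=\sqrt b$ to $w=\sqrt x$. Since $d_K(b,b)=0$, this gives (5). ∎

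### 4.2 A Reference Model

**Lemma 4.3.** In polynomial time we can find $f,g:[n]\to[k]$ and $M^0\ge0$ such that $B^0_{ij}=p_iq_jM^0_{f(i)g(j)}$ satisfies $H(A,B^0)\le4H^*$.

*Proof.* Let $R$ be the entrywise square root of $A$. Let $\Pi_f$ be the orthogonal projection onto the span of the vectors $(\sqrt{p_i}\,\mathbf 1[f(i)=a])_i$, for $a\in[k]$. Then $\|R-\Pi_fR\|_F^2$ is the Euclidean $k$-means cost of $f$ on the points $R_i/\sqrt{p_i}$ with weights $p_i>0$.

For $f=c^*$ this cost is at most $H^*$, because the columns of $\sqrt{B^*}$ lie in the range of $\Pi_{c^*}$. Replacing a cluster's mean by one of its points, drawn in proportion to weight, doubles the cost in expectation. Trying all $k$-tuples of points as centres therefore gives an $f$ of cost at most $2H^*$.

Construct $g$ and a projection $\Pi'_g$ from the columns in the same way. Then
$$\|R-\Pi_fR\Pi'_g\|_F^2=\|R-\Pi_fR\|_F^2+\|\Pi_f(R-R\Pi'_g)\|_F^2\le4H^* .$$
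The matrix $\Pi_fR\Pi'_g$ is nonnegative, and its entrywise square has the required form. ∎

### 4.3 Candidate Parameters

Fix rational $\eta,\tau\in(0,1/4]$. By (3) we can guess a power of two $V$ with $H^*\le V\le2H^*$. Define the *cell masses*
$$x_{as}=\sum_{i:\,f(i)=a,\ c^*(i)=s}p_i,\qquad y_{bt}=\sum_{j:\,g(j)=b,\ c^*(j)=t}q_j .$$
These are integers in $[0,N]$. We can therefore guess $\hat x_{as}\in[x_{as},(1+\tau)x_{as}]$ and $\hat y_{bt}\in[y_{bt},(1+\tau)y_{bt}]$ among zero and the powers of $1+\tau$. Put $\hat\pi_s=\sum_a\hat x_{as}$ and $\hat\chi_t=\sum_b\hat y_{bt}$.

**Lemma 4.4.** We can guess a positive matrix $M$ for which $\tilde B_{ij}=p_iq_jM_{c^*(i)c^*(j)}$ satisfies $\tilde B\ge B^*$ entrywise and
$$D(A,\tilde B)\le \mathrm{OPT}+8\eta V, \tag{6}$$
$$\hat\pi_s\hat\chi_tM_{st}\ge\eta V/k^2\quad\text{whenever }\hat\pi_s\hat\chi_t>0, \tag{7}$$
$$\sum_{a,s,b,t}\hat x_{as}\hat y_{bt}\,h(M^0_{ab},M_{st})\le25V. \tag{8}$$

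*Proof.* Here $\pi,\chi$ refer to $c^*$. Put $M_{st}=1$ if $\pi_s\chi_t=0$. By the triangle inequality,
$$\sum_{a,s,b,t} x_{as}y_{bt}\,h(M^0_{ab},M^*_{st})=H(B^0,B^*)\le9V .$$
By averaging, each remaining pair $(s,t)$ has some $(a,b)$ with $\pi_s\chi_t\,h(M^0_{ab},M^*_{st})\le9V$.

Let $\sigma_{st}=(\eta V/(k^2\hat\pi_s\hat\chi_t))^{1/2}$. Choose $\sqrt{M_{st}}$ in $\sqrt{M^0_{ab}}+\sigma_{st}\mathbb Z$ so that
$$\sigma_{st}\le\sqrt{M_{st}}-\sqrt{M^*_{st}}\le2\sigma_{st}.$$
There are $k^2$ choices of $(a,b)$ and $O(k/\sqrt\eta)$ choices of the integer, so $M$ can be guessed.

Both $\tilde B\ge B^*$ and (7) are immediate. Also $H(B^*,\tilde B)\le4\eta V$, so (6) follows from (1) and (2). The triangle inequality gives $H(B^0,\tilde B)\le16V$, and multiplying by $(1+\tau)^2$ gives (8). ∎

We write $B_{ij}(s,t)=p_iq_jM_{st}$ and
$$\Phi(c)=\sum_{i,j}d\big(A_{ij},B_{ij}(c(i),c(j))\big).$$
By (2), $\operatorname{cost}(c)\le\Phi(c)$.

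### 4.4 Fractional Clusterings

**Definition 4.5.** A *fractional clustering* $(z,\mu)$ consists of distributions $z_i$ on $[k]$ and distributions $\mu_{ij}$ on $[k]^2$ with marginals $z_i,z_j$. We require $\mu_{ii}$ to be supported on the diagonal, and
$$\sum_{i:f(i)=a}p_iz_{is}\le\hat x_{as},\qquad\sum_{j:g(j)=b}q_jz_{jt}\le\hat y_{bt}\qquad\text{for all }a,s,b,t. \tag{9}$$

These conditions are linear. They hold for the point masses $(z^*,\mu^*)$ given by $c^*$.

The following quantities measure how far a label moves a symbol from the reference model:
$$u_i(s)=p_i\sum_{b,t}\hat y_{bt}\,h(M^0_{f(i)b},M_{st}),\qquad v_j(t)=q_j\sum_{a,s}\hat x_{as}\,h(M^0_{a\,g(j)},M_{st}).$$
Let $\bar u_i$ and $\bar v_j$ be their means under $z_i$ and $z_j$. By (8) and (9), every fractional clustering satisfies
$$\sum_i\bar u_i\le25V,\qquad\sum_j\bar v_j\le25V. \tag{10}$$

## 5 Insensitivity

### 5.1 The Effective Loss and Small Modes

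When labels are drawn independently from $z$, the expected effective loss off the diagonal is
$$\Phi_K(z)=\sum_{i\ne j}\sum_{s,t}z_{is}z_{jt}\,d_K(A_{ij},B_{ij}(s,t)).$$

**Lemma 5.1.** Fix $K\ge8$ and suppose $\tau\le\eta/\log K$. We can guess linear constraints, satisfied by $z^*$, such that every $z$ satisfying them and (9) has
$$\Phi_K(z)\le\Phi_K(z^*)+O(\eta V).$$

*Proof.* For $f(i)=a$ and $g(j)=b$, write
$$d_K(A_{ij},B_{ij}(s,t))=d_K(A_{ij},B^0_{ij})+p_iq_j\,d_K(M^0_{ab},M_{st})+Z_{ij}(s,t).$$
The first term does not depend on the labels. We treat the other two separately for each quadruple $(a,s,b,t)$. By (9), only quadruples with $\hat x_{as}\hat y_{bt}>0$ contribute. We drop the subscripts on $x,y,\hat x,\hat y$.

*The second term.* Call $i$ large if $p_i>\tau x_{f(i)c^*(i)}$. There are at most $k^2/\tau$ large symbols. Guess them and their labels, and require $z_i=z_i^*$ for each.

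The coefficient of $d_K(M^0_{ab},M_{st})$ is a product of two sums from (9), minus the terms with $i=j$. Let $\Delta$ be the contribution of large symbols to those diagonal terms, which is the same for $z$ and $z^*$. For $z$ the coefficient is at most $\hat x\hat y-\Delta$. For $z^*$ it is at least $xy-\Delta-\tau xy$. It therefore increases by at most $4\tau xy$. By Lemma 4.2 and (8), the total increase is $O(\tau V\log K)=O(\eta V)$.

*The third term.* Let $C$ have rows $\{i:f(i)=a,\ p_i>0\}$ and columns $\{j:g(j)=b,\ q_j>0\}$, with entries
$$C_{ij}=Z_{ij}(s,t)\sqrt{\frac{\hat x\hat y}{p_iq_j}}\quad(i\neq j),\qquad C_{ii}=0 .$$
By (5), Lemma 4.3 and (8),
$$\|C\|_F\le4\sqrt K\,\sqrt{H(A,B^0)}\,\sqrt{\hat x\hat y\,h(M^0_{ab},M_{st})}\le40\sqrt K\,V=:F .$$
The contribution to $\Phi_K(z)$ is $\xi^\top C\zeta$, where $\xi_i=z_{is}\sqrt{p_i/\hat x}$ and $\zeta_j=z_{jt}\sqrt{q_j/\hat y}$. These vectors are linear in $z$, and by (9) they have norm at most one.

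Take $\theta=\eta V/k^4$. The ratio $F/\theta$ does not depend on the input, so boundedly many modes exceed $\theta$. For each of them, guess intervals of length $\theta^2/F^2$ containing the coordinates of $\xi(z^*)$ and $\zeta(z^*)$. Require the coordinates of $\xi(z)$ and $\zeta(z)$ to lie in the same intervals. By Lemma 2.1, the $k^4$ quadruples together change by at most $4\eta V$. ∎

### 5.2 The Remainder and Crossed Labels

Abbreviate $r_K^{ij}(s,t)=r_K(A_{ij},B_{ij}(s,t))$. The next inequality bounds the remainder when we take the row label from one pair and the column label from another.

**Lemma 5.2.** Let $J\ge8$ and $K=J^3$. If $A_{ij}>0$ and $\hat\pi_s\hat\chi_t>0$, then for all $s',t'$,
$$r^{ij}_K(s,t)\le r^{ij}_J(s,t')+r^{ij}_J(s',t)+\frac{576k^2}{\eta JV}\big(u_i(s)+u_i(s')\big)\big(v_j(t)+v_j(t')\big).$$

*Proof.* If $M_{st}\ge M_{st'}/4$, then $r^{ij}_K(s,t)\le r_J^{ij}(s,t')$ by (4), since $K/4\ge3J$. The case $M_{st}\ge M_{s't}/4$ is symmetric.

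Otherwise $M_{s't}\le4h(M_{s't},M_{st})$ and $M_{st'}\le4h(M_{st'},M_{st})$. For every $b$,
$$h(M_{s't},M_{st})\le2h(M^0_{f(i)b},M_{s't})+2h(M^0_{f(i)b},M_{st}).$$
Multiply by $p_i\hat y_{bt}$ and sum over $b$, and argue in the same way for columns. This gives
$$p_i\hat\chi_tM_{s't}\le8\big(u_i(s)+u_i(s')\big),\qquad q_j\hat\pi_sM_{st'}\le8\big(v_j(t)+v_j(t')\big).$$
Multiplying these bounds and using (7),
$$\frac{B_{ij}(s,t')\,B_{ij}(s',t)}{B_{ij}(s,t)}\le W:=\frac{64k^2}{\eta V}\big(u_i(s)+u_i(s')\big)\big(v_j(t)+v_j(t')\big).$$
Hence
$$\frac{A_{ij}}{KB_{ij}(s,t)}\le\frac{A_{ij}}{3JB_{ij}(s,t')}\cdot\frac{A_{ij}}{3JB_{ij}(s',t)}\cdot\frac{9W}{JA_{ij}} .$$
Apply $A_{ij}\log_+$, which is subadditive on products. Use (4) on the left side and on the first two factors, and $\log_+w\le w$ on the last. ∎

By (9), the hypothesis $\hat\pi_s\hat\chi_t>0$ holds whenever $A_{ij}$, $z_{is}$ and $z_{jt}$ are positive. Entries with $A_{ij}=0$ have no remainder.

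## 6 The Approximation Threshold

### 6.1 Independent Rounding

**Theorem 6.1.** For fixed $k$, $\varepsilon>0$ and $K_0\ge8$, a deterministic polynomial-time algorithm finds $c$ with
$$\operatorname{cost}(c)\le(1+\varepsilon)\mathrm{OPT}+\sum_{i,j}r_{K_0}(A_{ij},B^*_{ij})\le(2+\varepsilon)\mathrm{OPT}-H^* .$$

*Proof.* The second inequality holds because $r_{K_0}\le d-h$, by Lemma 4.2.

Let $1/\eta$ be a large integer. Put $J_0=\max(K_0,k^2/\eta^2)$, $J_{l+1}=J_l^3$ and $\tau=\eta/\lceil\log J_{1/\eta}\rceil$. Make the guesses of Section 4. The sums $\sum_{i,j} r_{J_l}(A_{ij},\tilde B_{ij})$ are nonincreasing in $l$ and lie in $[0,D(A,\tilde B)]$. So we can guess $l<1/\eta$ such that $J=J_l$ and $K=J^3$ satisfy
$$\sum_{i,j}(r_J-r_K)(A_{ij},\tilde B_{ij})\le\eta\,D(A,\tilde B). \tag{11}$$

Solve the linear program that minimises
$$\Lambda(z,\mu)=\sum_{i,s}z_{is}\,d(A_{ii},B_{ii}(s,s))+2\sum_{i\ne j}\mathbb E_{\mu_{ij}}r_J^{ij}$$
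over fractional clusterings satisfying the constraints of Lemma 5.1 and
$$\sum_{i\ne j}\mathbb E_{(s,t)\sim\mu_{ij}}[u_i(s)v_j(t)]\le(25V)^2. \tag{12}$$
By (10), the point $(z^*,\mu^*)$ is feasible. Draw the labels $c(i)\sim z_i$ independently from an optimal solution.

For $i\ne j$, let $(s,t')$ and $(s',t)$ be independent draws from $\mu_{ij}$. Then $(s,t)$ has the law of $(c(i),c(j))$, and Lemma 5.2 gives
$$\mathbb E\,r_K^{ij}(c(i),c(j))\le2\,\mathbb E_{\mu_{ij}}r_J^{ij}+\frac{576k^2}{\eta JV}\Big(2\bar u_i\bar v_j+2\,\mathbb E_{\mu_{ij}}[u_iv_j]\Big).$$
By (10), (12) and $J\ge k^2/\eta^2$, the last terms sum to $O(\eta V)$. Together with Lemma 5.1 this yields
$$\begin{aligned}\mathbb E\,\Phi(c)&\le\Lambda(z^*,\mu^*)+\Phi_K(z^*)+O(\eta V)\\&=D(A,\tilde B)+\sum_{i\ne j}(2r_J-r_K)(A_{ij},\tilde B_{ij})+O(\eta V)\\&\le(1+\eta)D(A,\tilde B)+\sum_{i,j}r_{K_0}(A_{ij},B^*_{ij})+O(\eta V).\end{aligned}$$
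The last step uses (11), $J\ge K_0$ and $\tilde B\ge B^*$.

Now apply (6) and $V\le2\,\mathrm{OPT}$, and take $\eta$ small in terms of $\varepsilon$. Each term of $\Phi$ involves at most two labels, so the method of conditional expectations finds a clustering $c$ with $\Phi(c)$ at most this expectation. ∎

### 6.2 Correlated Rounding

Theorem 6.1 improves on a factor of two unless $H^*$ is a small part of $\mathrm{OPT}$. In that case we can afford a crude bound on the effective loss, and correlate the labels to save on the remainder.

**Theorem 6.2.** For fixed $k$, a deterministic polynomial-time algorithm finds $c$ with
$$\operatorname{cost}(c)\le\Big(2-\frac1{4k}\Big)\mathrm{OPT}+O(k^4\log k)\,H^* .$$

*Proof.* Take $\eta=\tau=1/4$, $J=k^{10}$ and $K=J^3$. Let $(z,\mu)$ minimise $\sum_{i,j}\mathbb E_{\mu_{ij}}r_J^{ij}$ over all fractional clusterings. Since $\tilde B\ge B^*$, the minimum is at most $\mathrm{OPT}$.

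Put $\kappa=1/(20k)$, $\delta=\kappa/k$ and $\beta=1/(2k)$. Call the label $s$ *kept* at $i$ if $z_{is}\ge\delta$, and *admissible* if $z_{is}\ge\delta^2$. Let $z'_i$ be $z_i$ conditioned on the kept labels. For kept $s$ we have $z_{is}\le z'_{is}\le z_{is}/(1-\kappa)$.

*Rounding.* Draw independent standard exponentials $E_1,\dots,E_k$, and an independent uniform permutation $\varphi_i$ of $[k]$ for each symbol. Let $c(i)$ be the kept label $s$ that minimises $E_{\varphi_i(s)}/z'_{is}$. Then $c(i)\sim z'_i$.

For $i\ne j$ let $\nu_{ij}$ be the law of $(c(i),c(j))$, and let $s,t$ be kept at $i,j$. With probability $1/k$ we have $\varphi_i(s)=\varphi_j(t)$. Given such permutations, both labels win with probability
$$\Bigg(\sum_{l=1}^k\max\Bigg\{\frac{z'_{i,\varphi_i^{-1}(l)}}{z'_{is}},\frac{z'_{j,\varphi_j^{-1}(l)}}{z'_{jt}}\Bigg\}\Bigg)^{-1}\ge\Big(\frac1{z'_{is}}+\frac1{z'_{jt}}\Big)^{-1}\ge\frac{\mu_{ij}(s,t)}2 .$$
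So $\nu_{ij}\ge\beta\mu_{ij}$ on pairs of kept labels.

*The effective loss.* Since $\mathbf 1[c(i)=s]\le z_{is}/\delta$, the cell masses of $c$ are at most $\hat x_{as}/\delta$ and $\hat y_{bt}/\delta$. By (8), the matrix $B=(B_{ij}(c(i),c(j)))_{i,j}$ always satisfies $H(B^0,B)\le25V/\delta^2$. Lemmas 4.2 and 4.3 then give
$$\sum_{i,j}d_K(A_{ij},B_{ij})=O(k^4\log k)\,V. \tag{13}$$

*The remainder.* Fix $i\ne j$ with $A_{ij}>0$, and drop these indices from $r,\mu,\nu$. Let $\alpha(s)$ be the minimum of $r_J(s,t')$ over $t'$ admissible at $j$. Let $\alpha'(t)$ be the minimum of $r_J(s',t)$ over $s'$ admissible at $i$.

Admissible labels have $u_i\le\bar u_i/\delta^2$ and $v_j\le\bar v_j/\delta^2$. Since $k^2/(J\delta^4)=O(1)$, Lemma 5.2 gives, for kept $s,t$,
$$r_K(s,t)\le\alpha(s)+\alpha'(t)+O(\bar u_i\bar v_j/V).$$
Use this bound on the nonnegative measure $\nu-\beta\mu$ over kept pairs, and use $r_K\le r_J$ on the rest of $\nu$. Then
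$$\mathbb E_\nu r_K\le\mathbb E_\nu[\alpha+\alpha']-\beta\sum_{s,t\text{ kept}}\mu(s,t)\big(\alpha(s)+\alpha'(t)-r_J(s,t)\big)+O(\bar u_i\bar v_j/V). \tag{14}$$

If $s$ is kept, the pairs $(s,t)$ with $t$ inadmissible have $\mu$-mass at most $k\delta^2\le\kappa z_{is}$. With $\lambda=(1-\kappa)^{-2}\le1+1/(8k)$, it follows that
$$z'_{is}\le\lambda\sum_{t\text{ admissible}}\mu(s,t),$$
and symmetrically for $z'_{jt}$.

Substitute these bounds into (14) and collect the coefficient of each $\mu(s,t)$. If both labels are kept, the coefficient is
$$(\lambda-\beta)(\alpha(s)+\alpha'(t))+\beta r_J(s,t)\le(2\lambda-\beta)\,r_J(s,t).$$
If one label is kept and the other is admissible but not kept, it is at most $\lambda r_J(s,t)$. Otherwise it is zero. Both $\lambda$ and $2\lambda-\beta$ are at most $2-1/(4k)$, so
$$\mathbb E_\nu r_K\le\Big(2-\frac1{4k}\Big)\mathbb E_\mu r_J+O(\bar u_i\bar v_j/V).$$
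For $i=j$ the same bound holds because $z'_i\le\lambda z_i$. Summing over $i,j$ and using (10) and (13) bounds $\mathbb E\,\Phi(c)$ as claimed.

*Derandomisation.* The $O(nk^4)$ hyperplanes $z'_{is}E_l=z'_{is'}E_{l'}$, with $l\ne l'$ and $s,s'$ kept, cut $\mathbb R_{>0}^k$ into polynomially many open cells. These can be enumerated for fixed $k$. Conditional on a cell, the labels are independent, and their laws are found by listing the $k!$ permutations. Apply conditional expectations in each cell and return the best result. ∎

### 6.3 Hardness

Let $T$ be a fixed symmetric $k\times k$ matrix of nonnegative integers whose rows are nonzero and pairwise non-proportional. Let $G$ be a simple graph with $m\ge2$ edges and no isolated vertices, and let $Q\ge m$ be an integer.

The symbols are $k$ *anchors*, indexed by $[k]$, and the vertices of $G$. Put $A_{st}=QT_{st}$ between anchors, and $A_{vw}=A_{wv}=1$ for each edge $vw$. Optionally each vertex $v$ is tied to an anchor $L(v)$, in which case $A_{v,L(v)}=A_{L(v),v}=\deg v$. All other counts are zero.

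**Lemma 6.3.** Let $c,c'$ cluster the rows and columns of $A$. If either puts two anchors in one class, the cost is $\Omega_T(Q)$. Otherwise name each class after its anchor, and let $b$ be the total count of entries $(i,j)$ with $T_{c(i)c'(j)}=0$. Then the cost is
$$(2m+b)\log Q\pm O_T(m\log m).$$

*Proof.* Suppose two anchors share a row class. Then the corresponding rows of $\sqrt B$ are proportional. The same two rows of $\sqrt T$ have positive distance from the set of matrices of rank at most one. Hence $D(A,B)\ge H(A,B)=\Omega_T(Q)$. Columns are symmetric.

Otherwise every class has mass $\Theta_T(Q)$, and the counts outside the anchor block total at most $6m$. Since $A$ and $B$ have equal totals, the cost is
$$\sum_{i,j}A_{ij}\log\frac{A_{ij}\,\pi_{c(i)}\chi_{c'(j)}}{p_iq_j\,P_{c(i)c'(j)}} .$$
For a positive entry between anchors the logarithm is $O_T(m/Q)$ in absolute value, so these entries contribute $\pm O_T(m)$.

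For any other positive entry, $P_{c(i)c'(j)}$ is $\Theta_T(Q)$ if $T_{c(i)c'(j)}>0$, and lies in $[1,6m]$ otherwise. Up to $\pm O_T(\log m)$, the logarithm in these two cases is:

- $\log Q$ or $2\log Q$ for an entry between two vertices;
- $0$ or $\log Q$ for an entry between a vertex and an anchor.

Summing proves the claim. ∎

**Theorem 6.4.** There is $\gamma>0$ such that, for each $k\ge3000$, it is NP-hard to approximate $\mathrm{OPT}$ within any constant ratio below $2-k^{-\gamma}$. This holds for Brown clustering and for co-clustering, on symmetric matrices with polynomially bounded counts. For each $k\ge2$, Brown clustering has no polynomial-time approximation scheme unless P = NP.

*Proof.* We first express all constraints in Theorem 2.2 through one fixed relation. Each variable shares a clause with at most ten others. Colour the variables with 11 colours so that variables in a common clause have different colours.

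Encode a value of a variable as a pair (colour, bit), and an assignment to a clause as a set of three such pairs. Agreement then means membership. There are $22$ right labels and $\binom{22}3=1540$ left labels. Each variable has one of $11$ possible lists of allowed labels, and each clause has one of $8\binom{11}3=1320$.

Let $u=\lfloor\log k/\log3000\rfloor$ and let $G$ be the graph of Section 2.3. Labels are now $u$-tuples and lists are products. A left and a right label are *compatible* if membership holds in each coordinate. Add one more list, which contains all labels. There are at most $3000^u$ labels and lists in total. Add dummy labels, belonging only to this last list, until there are exactly $k$.

Take the labels and lists as anchors. Put $T_{ss}=2$ for each label $s$. Put $T_{st}=T_{ts}=1$ if $s,t$ are compatible labels or $t$ is a list containing $s$. The other entries are zero. The row of a label $s$ contains a $1$ and has its only $2$ in position $s$. The rows of lists are distinct nonzero $0/1$ vectors. So the rows are pairwise non-proportional. Tie each vertex $v$ to its list $L(v)$.

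A labelling that satisfies all edges gives $c=c'$ with $b=0$.

Suppose instead that every labelling satisfies at most $\rho^um$ edges, and let $c,c'$ separate the anchors. Call an ordered edge $(v,w)$ good if $c(v)\in L(v)$, $c'(w)\in L(w)$, and these two labels are compatible. At most $\rho^um$ ordered edges are good in each direction across the bipartition.

If $c(v)\notin L(v)$, the entry $(v,L(v))$ adds $\deg v$ to $b$, which pays for all ordered edges leaving $v$. Likewise $c'(w)\notin L(w)$ pays for all ordered edges entering $w$. Any other ordered edge that is not good adds one to $b$ itself. Thus $b\ge2m(1-\rho^u)$.

Take $Q=m^\ell$ with a constant integer $\ell\ge2$. For large $m$, merging anchors costs more than $4m\log Q$. By Lemma 6.3, the optima in the two cases differ by a ratio of at least $2-\rho^u-O_k(1/\ell)$. Since $u\ge\log k/(2\log3000)$, we have $\rho^u\le k^{-\gamma}$ for an absolute $\gamma>0$. Taking $\ell$ large proves the first claim.

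For the last claim, let $T$ be the adjacency matrix of the complete graph on $k$ vertices. Let $G$ be a Max-$k$-Cut instance, with no ties. A clustering that separates the anchors and cuts $e$ edges costs
$$2(2m-e)\log Q\pm O_k(m\log m).$$
The maximum cut $e^*$ is at least $m/2$. A $(1+\varepsilon)$-approximation therefore cuts at least $(1-3\varepsilon-O_k(1/\ell))e^*$ edges, which would give an approximation scheme for Max-$k$-Cut. ∎

### 6.4 The Threshold

Let $\alpha_k$ be the infimum of the ratios achieved by deterministic polynomial-time algorithms for Brown clustering with $k$ classes.

**Theorem 6.5.** There are absolute constants $c_0,\gamma>0$ such that, for every $k\ge2$,
$$\alpha_k\le2-\frac{c_0}{k^5\log k}.$$
If P ≠ NP, then $\alpha_k>1$ for all $k\ge2$, and $\alpha_k\ge2-k^{-\gamma}$ for all $k\ge3000$. The upper bound and the last lower bound also hold for co-clustering.

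*Proof.* The lower bounds are Theorem 6.4. Write the error term in Theorem 6.2 as $Ck^4(\log k)H^*$ with $C\ge1$, and put $\omega=1/(8Ck^5\log k)$. Run both algorithms, taking $\varepsilon=\omega/2$ and $K_0=8$ in Theorem 6.1, and keep the cheaper output.

If $H^*\le\omega\,\mathrm{OPT}$, Theorem 6.2 gives the ratio $2-1/(8k)$. Otherwise Theorem 6.1 gives $2-\omega/2$. ∎

## 7 Discussion

**Where the hardness lies.** If $A\le K_0B^*$ entrywise, the remainder in Theorem 6.1 vanishes and the ratio is $1+\varepsilon$. This condition allows zero counts. It holds with $K_0=\max(8,\Gamma^2)$ if all ratios $NA_{ij}/(p_iq_j)$ lie in $[1/\Gamma,\Gamma]$, since $NM^*_{st}$ is a weighted average of them. Bounded pointwise mutual information therefore suffices for an approximation scheme.

**Hard instances are texts.** The label cover matrices of Theorem 6.4 are symmetric and connected, so the corresponding directed multigraphs have Euler circuits. Each matrix is thus the table of bigram counts of a cyclic text of polynomial length. It also defines an irreducible reversible Markov chain.

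**Scope.** Our ratios concern the information lost. Approximating the information retained is a different problem. The degree of the polynomial running time grows very quickly with $k$ and $1/\varepsilon$, so the algorithms are not practical as stated.

## 8 Related Works

**Class models and aggregation.** Brown et al. (1992) proposed greedy merging, and Dhillon et al. (2003) gave an alternating method that reaches a local optimum. Stratos et al. (2014) recover the classes spectrally when the data follow a class model. Deng et al. (2011) and Geiger et al. (2015) study relaxations of Markov aggregation, a subject surveyed by Geiger (2022). Mumey & Gedeon (2003) proved NP-completeness of exact mutual information quantisation.

**Clustering each side separately.** The closest earlier guarantees combine a row clustering with a column clustering. Anagnostopoulos et al. (2012) obtain constant factors for norm-based costs, and Lemma 4.3 is a weighted form of their Euclidean argument. Jegelka et al. (2009) treat Bregman divergences, with a ratio that depends on curvature bounds. For the one-sided Kullback–Leibler problem, Chaudhuri & McGregor (2008) give a logarithmic ratio. Ackermann et al. (2010) give an approximation scheme when probabilities are bounded away from zero. Blöchl et al. (2018) relate the one-sided and two-sided objectives. Even with exact one-sided solutions, the comparison in Remark 3.2 guarantees only a factor of two.

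**Constraint satisfaction.** Guessing boundedly many linear statistics goes back to Arora et al. (1999) and Frieze & Kannan (1999). Fernandez de la Vega et al. (2005) combine low-rank truncation with scaling by vertex weights. Those methods give additive errors. We apply them to the residual of a reference model, which makes the error proportional to $H^*$. Karpinski & Schudy (2009) obtain relative errors for other dense minimisation problems. The rounding in Theorem 6.2 uses the exponential clocks of Buchbinder et al. (2013), a form of the rounding of Kleinberg & Tardos (2002), with the labels permuted at each symbol.

## 9 Conclusion

For a fixed number of classes, the approximation threshold of Brown clustering and of information-theoretic co-clustering is $2-k^{-\Theta(1)}$, unless P = NP. The effective loss is controlled by boundedly many modes. The difficulty comes from underestimated bigrams, whose cost can essentially double but no more. It remains to find the exponent of $k$, the exact value of $\alpha_2$, and the best ratio when $k$ is part of the input.

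## A Finite Precision

Let $L$ be the input length. By (3) and Lemma 4.4, $V$ and all $M_{st}$ lie between $2^{-\mathrm{poly}(L)}$ and $2^{\mathrm{poly}(L)}$. We compute square roots, logarithms and singular value decompositions with error $2^{-\mathrm{poly}(L)}$, for a sufficiently large polynomial. Lemma 2.1 is applied to the computed decomposition, which represents a matrix within this distance of $C$, so no spectral gap is needed.

The constraints of Definition 4.5 and the labels of large symbols are rational and are imposed exactly. The interval constraints and (12) are relaxed by the numerical error, so that $(z^*,\mu^*)$ remains feasible. Costs and conditional expectations are compared to the same accuracy. This alters only the absolute constants in Sections 4 and 5, and adds at most $\eta V$ to the final cost. The existing error terms absorb both changes.
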